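\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dimloc}{dim_{loc}}
\DeclareMathOperator{\Dimloc}{Dim_{loc}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\diam}{diam}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bm}{\mathbf{m}}

\title{Dimensions of Locally Optimal Outer Measures by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
J.~Lutz and N.~Lutz proved that, at each point of a Euclidean space, the lower and upper local dimensions of a locally optimal outer measure equal the algorithmic dimension and the strong algorithmic dimension. We give a short proof of this theorem from the definitions. One direction counts disjoint finite sets, and the other places a dyadic cube inside a ball. The proof uses no coding theorem, no universal semimeasure, and no comparison between the complexities of balls and cubes. It also works in computable metric spaces when optimality is defined using balls.
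\end{abstract}

\section{Introduction}

The algorithmic dimensions of a point $x\in\R^n$ are the rates at which programs must grow in order to approximate $x$ more and more closely~\cite{Lutz03,Mayo02,AHLM07}. Through the point-to-set principle~\cite{LutLut18}, they have become tools for classical fractal geometry. That subject has pointwise dimensions of its own. The \emph{local dimensions} of a measure at $x$ are the rates at which balls about $x$ lose mass as they shrink~\cite{Falc14}.

For suitable measures the two notions agree. Reimann noted this for the algorithmic dimension of a sequence and Levin's universal continuous semimeasure (see~\cite{Lutz17,Reim24}). N.~Lutz~\cite{Lutz17} noted it in $\R^n$ for the outer measure $\bkappa$ that gives a set the mass $2^{-k}$, where $k$ is the least Kolmogorov complexity of a rational point in the set. J.~Lutz and N.~Lutz~\cite{LutLut20} then defined \emph{locally optimal} outer measures and showed that all of them have this property. That result, Theorem~4.10 of~\cite{LutLut20}, is the main theorem of their paper, and our purpose is to simplify its proof.

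The original proof, which is the only one we know of, begins by showing that $\bkappa$ is locally optimal. This uses the optimality of Levin's discrete semimeasure $\bm$~\cite{Levi74} and the coding theorem for layered disjoint systems of Case and J.~Lutz~\cite{CasLut15}, which in turn rests on Levin's coding lemma. Optimality is defined on dyadic cubes and local dimension on balls, so the proof next compares the complexities of balls and cubes. This takes two machine constructions, one of them from~\cite{CasLut15}. Domination is then transferred from cubes to balls, and the given outer measure is compared with $\bkappa$.

These steps can be dropped, because dimensions do not change when radii are multiplied by a constant. In particular, we need not find a simple point \emph{in} a ball of large mass. A simple point \emph{near} the ball is enough. In Section~\ref{sec:heavy} we find one by greedily selecting disjoint finite sets of small diameter and large mass. Few sets are selected, so each has a short description, and the ball must meet one of them. This is our only lemma. In Section~\ref{sec:opt} we combine it with a single application of local optimality to prove the theorem in full. The intermediate results of~\cite{LutLut20}, such as the local optimality of $\bkappa$, are neither used nor reproved.

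The ingredients of the lemma are familiar. Describing an object by its position in a short enumerable list is a basic technique of Kolmogorov complexity~\cite{LiVit19}, and Mayordomo~\cite{Mayo02} used it with a fixed rational exponent, as we do, to characterize the constructive dimension of sequences. The greedy selection is the packing argument behind Vitali-type covering lemmas~\cite{Matt95}. Galatolo~\cite{Gala02} used an effective construction of separated sets in a similar way to bound the complexity of orbits.

In Section~\ref{sec:metric} we note that the proof carries over to computable metric spaces, with balls replacing cubes in the hypothesis, and that the optimality of $\bkappa$ does not carry over.

\section{Dimensions at a Point}\label{sec:dim}

Here and in the next two sections, the definitions are those of~\cite{LutLut20}. Logarithms are to base 2, and $B(x,\rho)$ denotes the open ball with center $x$ and radius $\rho$.

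Let $U$ be a fixed universal prefix Turing machine. For $q\in\Q^n$, the \emph{Kolmogorov complexity} $\K(q)$ is the length of a shortest program on which $U$ prints the standard encoding of $q$. We need two textbook facts about it~\cite{LiVit19}. The first is \emph{invariance}: for each prefix machine $M$ there is a constant $c_M$ such that $M(\pi)=q$ implies $\K(q)\leq|\pi|+c_M$. The second is the \emph{Kraft inequality} $\sum_{q}2^{-\K(q)}\leq 1$. For $x\in\R^n$ and $r\in\N$, write
\[\K_r(x)=\min\{\K(q)\mid q\in\Q^n\cap B(x,2^{-r})\}.\]

\begin{definition}[\cite{Lutz03,Mayo02,AHLM07}]
The \emph{algorithmic dimension} and \emph{strong algorithmic dimension} of $x\in\R^n$ are
\[\dim(x)=\liminf_{r\to\infty}\frac{\K_r(x)}{r}
\qquad\text{and}\qquad
\Dim(x)=\limsup_{r\to\infty}\frac{\K_r(x)}{r}.\]
\end{definition}

An \emph{outer measure} on $\R^n$ is a monotone, countably subadditive function $\mu$ from the subsets of $\R^n$ to $[0,\infty]$ with $\mu(\emptyset)=0$.

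\begin{definition}[\cite{Falc14}]
Let $\mu$ be an outer measure with $\mu(\R^n)<\infty$. Its \emph{lower} and \emph{upper local dimensions} at $x$ are
\[\dimloc\mu(x)=\liminf_{r\to\infty}\frac{-\log\mu(B(x,2^{-r}))}{r}
\quad\text{and}\quad
\Dimloc\mu(x)=\limsup_{r\to\infty}\frac{-\log\mu(B(x,2^{-r}))}{r}.\]
\end{definition}

We take $-\log 0=\infty$. Since $\mu$ is bounded, both local dimensions lie in $[0,\infty]$.

\section{Heavy Sets and Short Programs}\label{sec:heavy}

This section bounds complexity in terms of mass. No optimality is assumed.

\begin{definition}[\cite{LutLut20}]
Let $\mu$ be an outer measure on $\R^n$.
\begin{enumerate}
\item $\mu$ is \emph{finitely supported} on $\Q^n$ if $\mu(\R^n\setminus F)$ takes arbitrarily small values as $F$ ranges over the finite subsets of $\Q^n$.
\item $\mu$ is \emph{strongly finite} if $\mu(\R^n\setminus\Q^n)=0$ and $\sum_{q\in\Q^n}\mu(\{q\})<\infty$. (By subadditivity, $\mu(\R^n)$ is then finite.)
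\item $\mu$ is \emph{lower semicomputable} if it is finitely supported on $\Q^n$ and, for finite $A\subseteq\Q^n$, the value $\mu(A)$ is the limit of a nondecreasing sequence of nonnegative rationals $\hat\mu(A,t)$ computable from $A$ and $t\in\N$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:nu}
The following sum of point masses appears in~\cite{LutLut20}, where it serves to show that $\bkappa$ is not globally optimal:
\[\nu(E)=\sum_{q\in E\cap\Q^n}2^{-\K(q)}.\]
By the Kraft inequality, $\nu$ is a strongly finite outer measure that is finitely supported on $\Q^n$. Running all programs for $U$ in parallel approximates each $2^{-\K(q)}$ from below, so $\nu$ is lower semicomputable.
\end{example}

\begin{lemma}\label{lem:count}
Let $\mu$ be a strongly finite, lower semicomputable outer measure on $\R^n$, and let $s>0$ be rational. There is a constant $c$ such that, for all $x\in\R^n$ and all integers $r\geq 2$,
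\[\mu(B(x,2^{-r}))>2^{-sr}\implies\K_{r-2}(x)\leq sr+2\log r+c.\]
\end{lemma}

\begin{proof}
Call a finite set $A\subseteq\Q^n$ \emph{$r$-heavy} if $\mu(A)>2^{-sr}$ and $\diam(A)<2^{1-r}$. Since $\mu$ is lower semicomputable, an algorithm given $r$ can enumerate the $r$-heavy sets. As each set appears, \emph{keep} it if it is disjoint from all sets kept so far. Every $r$-heavy set then meets a kept set, possibly itself.

Fix $b\in\N$ with $\sum_{q\in\Q^n}\mu(\{q\})\leq 2^b$. Any $N$ distinct kept sets $A_1,\ldots,A_N$ are disjoint, so subadditivity gives
\[N2^{-sr}\leq\sum_{i=1}^N\mu(A_i)\leq\sum_{i=1}^N\sum_{q\in A_i}\mu(\{q\})\leq 2^b.\]
Thus at most $2^{sr+b}$ sets are kept. Consider the prefix machine that reads a self-delimiting code for $r$, of length at most $2\log r+1$, and then exactly $\lceil sr\rceil+b$ bits specifying an index $i$. It runs the enumeration until the $i$th set is kept and prints the first element of that set. By invariance, each kept set contains a point $p$ with
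\begin{equation}\label{eq:simple}
\K(p)\leq sr+2\log r+c,
\end{equation}
where $c$ depends only on $\mu$ and $s$.

Now let $B=B(x,2^{-r})$ satisfy $\mu(B)>2^{-sr}$. Choose a finite $F\subseteq\Q^n$ with $\mu(\R^n\setminus F)<\mu(B)-2^{-sr}$. Then
\[\mu(B\cap F)\geq\mu(B)-\mu(\R^n\setminus F)>2^{-sr},\]
so $B\cap F$ is $r$-heavy and shares a point $q$ with some kept set. That set contains a point $p$ satisfying~\eqref{eq:simple}, and
\[|p-x|\leq|p-q|+|q-x|<2^{1-r}+2^{-r}<2^{-(r-2)}.\qedhere\]
\end{proof}

\section{Local Optimality}\label{sec:opt}

For $r\in\N$, the \emph{$r$-dyadic cubes} are the sets $2^{-r}(m+[0,1)^n)$ with $m\in\Z^n$. They partition $\R^n$, and each has diameter $2^{-r}\sqrt n$.

\begin{definition}[\cite{LutLut20}]
An outer measure $\mu$ on $\R^n$ \emph{dominates} an outer measure $\lambda$ \emph{on dyadic cubes} if there are positive numbers $\beta(r)=2^{-o(r)}$ such that $\mu(Q)\geq\beta(r)\lambda(Q)$ for all $r\in\N$ and all $r$-dyadic cubes $Q$. It is \emph{locally optimal} if it is strongly finite and lower semicomputable and dominates, on dyadic cubes, every outer measure with these two properties.
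\end{definition}

We can now prove the main theorem.

\begin{theorem}[J.~Lutz and N.~Lutz~\cite{LutLut20}]\label{thm:main}
Let $\mu$ be a locally optimal outer measure on $\R^n$. Every $x\in\R^n$ satisfies
\[\dimloc\mu(x)=\dim(x)\qquad\text{and}\qquad\Dimloc\mu(x)=\Dim(x).\]
\end{theorem}

\begin{proof}
Let $s$ be rational. If $s>\dimloc\mu(x)$, then $\mu(B(x,2^{-r}))>2^{-sr}$ for infinitely many $r$, so $\dim(x)\leq s$ by Lemma~\ref{lem:count}. If $s>\Dimloc\mu(x)$, then the same inequality holds for all large $r$, so $\Dim(x)\leq s$. Hence
\[\dim(x)\leq\dimloc\mu(x)\qquad\text{and}\qquad\Dim(x)\leq\Dimloc\mu(x).\]

For the reverse inequalities, let $\beta$ witness that $\mu$ dominates the outer measure $\nu$ of Example~\ref{ex:nu} on dyadic cubes. Given $r\in\N$, choose a rational point $q\in B(x,2^{-r-1})$ with $\K(q)=\K_{r+1}(x)$. The $(r+n)$-dyadic cube $Q$ containing $q$ has diameter $2^{-r-n}\sqrt n\leq 2^{-r-1}$, so $Q\subseteq B(x,2^{-r})$. Therefore
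\[\mu(B(x,2^{-r}))\geq\mu(Q)\geq\beta(r+n)\,\nu(Q)\geq\beta(r+n)\,2^{-\K_{r+1}(x)},\]
and so
\begin{equation}\label{eq:reverse}
-\log\mu(B(x,2^{-r}))\leq\K_{r+1}(x)+o(r).
\end{equation}
Dividing by $r$ and taking lower and upper limits gives $\dimloc\mu(x)\leq\dim(x)$ and $\Dimloc\mu(x)\leq\Dim(x)$.
\end{proof}

\section{Outer Measures on Metric Spaces}\label{sec:metric}

Algorithmic dimensions and the point-to-set principle are also available in separable metric spaces~\cite{LuLuMa23}. We close by recording what the proof above gives in that setting.

By a \emph{computable metric space} we mean a metric space $(X,d)$ with a dense set $D=\{q_0,q_1,\ldots\}$, listed without repetition, such that the real number $d(q_i,q_j)$ is computable from $i$ and $j$. Put $\K(q_i)=\K(i)$. The definitions in Sections~\ref{sec:dim} and~\ref{sec:heavy}, including that of $\nu$, then make sense with $X$ and $D$ in place of $\R^n$ and $\Q^n$. As in~\cite{LutLut20}, \emph{domination on balls} is defined like domination on dyadic cubes, using the open balls of radius $2^{-r}$ in place of the $r$-dyadic cubes.

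\begin{theorem}\label{thm:metric}
Let $\mu$ be a strongly finite, lower semicomputable outer measure on a computable metric space $X$. If $\mu$ dominates $\nu$ on balls, then $\dimloc\mu(x)=\dim(x)$ and $\Dimloc\mu(x)=\Dim(x)$ for all $x\in X$, where infinite values are allowed.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:count} uses only two facts about distance: the triangle inequality, and that the finite subsets of $D$ with diameter less than $2^{1-r}$ can be enumerated given $r$. Both hold in $X$, so the lemma and the first paragraph of the proof of Theorem~\ref{thm:main} apply unchanged. Domination on balls gives
\[\mu(B(x,2^{-r}))\geq\beta(r)\,\nu(B(x,2^{-r}))\geq\beta(r)\,2^{-\K_{r+1}(x)},\]
which yields~\eqref{eq:reverse} and hence the reverse inequalities.
\end{proof}

Theorem~\ref{thm:metric} applies in particular to $\mu=\nu$. The proof in~\cite{LutLut20} passes through the statement that $\bkappa$ dominates $\mu$ on balls, where $\bkappa(E)=\sup\{2^{-\K(q)}\mid q\in E\cap D\}$ and $\sup\emptyset=0$. That statement can fail under the hypotheses of Theorem~\ref{thm:metric}.

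\begin{example}
Let $X=D=\N$. For $i<j$, let $d(i,j)=1/2$ if $2^i$ occurs in the binary expansion of $j$, and let $d(i,j)=1$ otherwise. (The pairs at distance $1/2$ are the edges of the Rado graph~\cite{Rado64}.) This is a computable metric space. Given an integer $k\geq 2$, let
\[S=\{i<2^{k+2}\mid\K(i)>k\}.\]
Fewer than $2^{k+1}$ integers have complexity at most $k$, so $|S|>2^{k+1}$. Each $i\in S$ has $\K(i)\leq k+2\log k+O(1)$, so $\nu(S)=\Omega(k^{-2})$. Choose $m\geq 2^{k+2}$ larger than every integer of complexity at most $k$, and let $x=2^m+\sum_{i\in S}2^i$. The ball $B(x,1)$ consists of $S$ and some integers that are at least $m$. Thus $\bkappa(B(x,1))<2^{-k}$, while $\nu(B(x,1))=\Omega(k^{-2})$. Since $k$ is arbitrary, no positive value of $\beta(0)$ will do, and $\bkappa$ does not dominate $\nu$ on balls.
\end{example}

\end{document}
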